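\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\iu}{\mathrm i}
\newcommand{\eu}{\mathrm e}
\newcommand{\ann}{\mathcal A}
\newcommand{\tropx}{\mathsf t_{\times}}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Narrow gaps between tropical roots]{Narrow gaps between tropical roots, and the zeros that they force}
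\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A80, 30C15, 30D20, 47A56}


\begin{abstract}
Tropical roots count the zeros of a power series exactly when two consecutive ones have ratio larger than $9$. We study what a smaller ratio implies. Let $Z(k,L)$ be the least number of zeros in $|z|<\eu^L\alpha$ of a scalar power series whose term of degree $k$ is maximal for $\alpha\le|z|\le\eu^L\alpha$. As $k\to\infty$, we prove that $Z(k,k^{-a})$ is eventually zero if $a>1/3$ and equals $k^{1-3a+o(1)}$ if $0<a<1/3$, and that $Z(k,\tau/\log k)/k$ tends to $(\rho-\sin\rho)/\pi$, where $\rho=\min\{\tau/\pi,\pi\}$. The defect $k-Z(k,L)$ is bounded in $k$, and its maximum is $\exp(\pi^2/L-\pi/\sqrt L+O(\log(1/L)))$ as $L\to0$. As a first application, we give a condition on the tropical roots, with optimal exponent, under which a transcendental entire function takes every value infinitely often. As a second, we show that $2\times2$ matrix functions behave differently: for the spectral norm, and a dominant coefficient of condition number at most $\kappa$, a ratio above $1+2\kappa$ counts the eigenvalues with bounded error, while a ratio below $1+2\kappa$ forces none when $k$ is large.
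\end{abstract}

\maketitle

\section{Introduction}

The use of the Newton polygon to estimate the moduli of complex zeros goes back to Hadamard~\cite{had} in 1893, and it was developed by Ostrowski~\cite{ost} in 1940. The exponentials of the opposites of its slopes are now called \emph{tropical roots}. They are cheap to compute, and since the work of Bini~\cite{bini} in 1996 they have served as starting values for polynomial root finders.

Their justification rests largely on Pellet's theorem. If the two tropical roots $\alpha<\alpha'$ that meet at the vertex of abscissa $k$ satisfy $\alpha'/\alpha>9$, then one monomial dominates the sum of all the others on the circle of radius $\sqrt{\alpha\alpha'}$, and exactly $k$ zeros lie inside. Avenda\~no, Kogan, Nisse and Rojas~\cite{aknr} show that the constant in the resulting localization is optimal. Matrix polynomials were treated by Bini, Noferini and Sharify~\cite{bns}, by Melman~\cite{mel}, and by Noferini, Sharify and Tisseur~\cite{nst}. In 2021, Negri Porzio, Noferini and Robol~\cite{nnr} developed a theory of tropical roots for Laurent series. They obtained an exact count for meromorphic matrix functions when $\alpha'/\alpha\ge(1+2\kappa)^2$, where $\kappa$ is the condition number of the $k$-th coefficient. More recently, Itoh, Matsushima and Yamada~\cite{imy} gave a Pellet theorem for analytic matrix functions. When its hypothesis fails they apply Graeffe's transformation, which uses more information than the polygon.

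For polynomials, something can be said without any separation, through the inequalities of Hadamard, Ostrowski and P\'olya and their refinements~\cite{ags,aknr}. However, those among them that guarantee the \emph{presence} of zeros in a disk depend on the degree or on the number of terms. This is unavoidable: the function $\eu^z$, whose polygon is the starting point of several examples in~\cite{nnr}, has the tropical roots $1,2,3,\dots$ and no zeros. Passing from polynomials to series therefore raises a question. How sharp must a single corner of the polygon be in order to force one zero, or a given fraction of the $k$ zeros that it predicts, or all but boundedly many?

The purpose of this paper is to answer it. Write $L=\log(\alpha'/\alpha)$, and let $Z(k,L)$ be the least number of zeros in $|z|<\alpha'$ of a scalar power series whose $k$-th term is maximal for $\alpha\le|z|\le\alpha'$. For fixed $a,\tau>0$ and $k\to\infty$, we prove that
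\begin{align*}
Z(k,k^{-a})&=0\ \text{ eventually} &&\text{if } a>1/3,\\
Z(k,k^{-a})&=k^{1-3a+o(1)} &&\text{if } a<1/3,\\
Z(k,\tau/\log k)&\sim \frac{\rho-\sin\rho}{\pi}\,k &&\text{with }\rho=\min\{\tau/\pi,\pi\},
\end{align*}
while, as $L\to0$,
\[
\max_k\,\bigl(k-Z(k,L)\bigr)=\exp\Bigl(\frac{\pi^2}{L}-\frac{\pi}{\sqrt L}+O\Bigl(\log\frac1L\Bigr)\Bigr).
\]
The upper bound in the last formula extends to arbitrary Laurent series and to errors of either sign. The mere finiteness of the maximum can be obtained by dividing by the maximal term and using a normal family. That normalization is classical in Wiman--Valiron theory; see Hayman~\cite{hay} and Gray and Shah~\cite{gs}. To our knowledge, the four quantitative statements above are new.

Section~\ref{sec:corners} fixes the notation and collects some tools. In Section~\ref{sec:lower} we bound the number of zeros from below, and in Section~\ref{sec:upper} we construct series that match these bounds. Section~\ref{sec:appl} contains a theorem of Picard type for entire functions, and the exact threshold for $2\times2$ matrix functions in the spectral norm.

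\section{Corners of tropical Laurent series}\label{sec:corners}

Throughout, $z=\eu^w$ with $w=t+\iu\theta$, and $\ann_L$ is the closed annulus $|t|\le L/2$. We write $\mean{u}=\frac1{2\pi}\int_{-\pi}^{\pi}u\,d\theta$. Zeros are counted with multiplicity. The letters $c,C$ denote positive constants that may change from line to line, and are absolute unless we say otherwise.

\subsection{Corners and winding numbers}

As in~\cite{nnr}, the tropicalization of a Laurent series $f(z)=\sum_{j\in\Z}b_jz^j$ is $\tropx f(x)=\sup_j|b_j|x^j$.

\begin{definition}[Corner]\label{def:corner}
Let $k\in\Z$ and $L,r>0$. The series $f$ has a \emph{$(k,L)$-corner at radius $r$} if $b_k\ne0$ and
\[
|b_j|r^j\le \eu^{-L|j-k|/2}\,|b_k|r^k\qquad\text{for all }j\in\Z.
\]
If no radius is mentioned, then $r=1$. For $k\ge0$, we denote by $Z(k,L)$ the least number of zeros in $|z|<\eu^{L/2}$ of a power series with a $(k,L)$-corner.
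\end{definition}

The condition means that $\tropx f(x)=|b_k|x^k$ for $r\eu^{-L/2}\le x\le r\eu^{L/2}$, and it makes $f$ converge in the corresponding open annulus. A vertex $k$ of the Newton polygon with adjacent tropical roots $\alpha<\alpha'$ is thus a $(k,\log(\alpha'/\alpha))$-corner at radius $\sqrt{\alpha\alpha'}$. Scaling the variable reduces any corner to the case $r=1$.

Clearly $Z(k,L)$ is nondecreasing in $L$. The monomial $z^k$ shows that $Z(k,L)\le k$, and Rouch\'e's theorem gives equality for $L>\log9$. At the other extreme, $\eu^z$ shows that $Z(k,\log(1+1/k))=0$.

If $f$ has no zeros on $|z|=\eu^t$, we write $\wind_tf$ for its winding number on this circle. When $f$ is meromorphic inside, this is the number of its zeros minus poles there.

\begin{example}\label{ex:theta}
For $0<\epsilon\le1$, the series $\vartheta_\epsilon(z)=\sum_{j\in\Z}\eu^{-\epsilon j^2}z^j$ has a $(0,2\epsilon)$-corner. By Poisson summation, $\vartheta_\epsilon(\eu^w)=\sqrt{\pi/\epsilon}\sum_{m\in\Z}\eu^{(w+2\pi\iu m)^2/(4\epsilon)}$. Hence $\vartheta_\epsilon$ is positive on the unit circle, and
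\begin{equation}\label{eq:theta}
|\vartheta_\epsilon(\eu^w)|\le C\epsilon^{-1/2}\eu^{(t^2-\theta^2)/(4\epsilon)}\qquad\text{for }|\theta|\le\pi.
\end{equation}
\end{example}

Corners survive small perturbations, provided that $L$ is reduced.

\begin{lemma}\label{lem:stable}
Let $0<L<L'\le L+2$, and let $T=\sum b_jz^j$ have a $(k,L')$-corner. If $G$ is analytic on $\ann_L$ and $|G-T|\le\frac18(L'-L)|b_kz^k|$ there, then $G$ has a $(k,L)$-corner.
\end{lemma}

\begin{proof}
Put $\epsilon=(L'-L)/8$. By Cauchy's estimates on the two boundary circles, the coefficients of $G$ satisfy $|g_j-b_j|\le\epsilon|b_k|\eu^{-L|j-k|/2}$. Thus $|g_k|\ge(1-\epsilon)|b_k|$, and $|g_j|\le(\eu^{-4\epsilon}+\epsilon)|b_k|\eu^{-L|j-k|/2}$ for $j\ne k$. Finally, $\eu^{-4\epsilon}\le1-2\epsilon$ because $4\epsilon\le1$.
\end{proof}

\subsection{Two tools from potential theory}

The first tool is an integrated form of Harnack's inequality. See~\cite{ran} for the basic facts on superharmonic functions.

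\begin{lemma}\label{lem:harnack}
Let $\varphi\not\equiv0$ be analytic, with $|\varphi|\le M$, in the annulus $|t|<\ell/2$. Put $V(t,\theta)=\log(M/|\varphi(\eu^{t+\iu\theta})|)$. Then, for all $\theta_0\in\R$ and $\rho>0$,
\begin{equation}\label{eq:harnack}
\int_{-\ell/4}^{\ell/4}\int_{\theta_0-\rho}^{\theta_0+\rho}V\,d\theta\,dt\le C\ell^2\eu^{\pi\rho/\ell}\,V(0,\theta_0).
\end{equation}
Moreover, if $|s|\le\ell/4$ and $\varphi$ has no zeros on $|z|=\eu^s$, then
\begin{equation}\label{eq:wind}
|\wind_s\varphi|\le\frac{16}{\ell^2}\int_{-\ell/4}^{\ell/4}\mean{V}\,dt.
\end{equation}
\end{lemma}

\begin{proof}
We may take $\theta_0=0$. The function $V$ is nonnegative and superharmonic on the strip $|\Re w|<\ell/2$, which $\tan(\pi w/(2\ell))$ maps onto the unit disk. Hence the mean of $V$ over a hyperbolic disk centred at $0$, with respect to hyperbolic area, is at most $V(0,0)$. The hyperbolic metric of the strip is $\pi|dw|/(\ell\cos(\pi t/\ell))$. So the rectangle in~\eqref{eq:harnack} lies in the hyperbolic disk of radius $d=\pi\rho/\ell+1$, whose area is at most $\pi\eu^d$. Since the area element is at least $(\pi/\ell)^2dt\,d\theta$, we obtain~\eqref{eq:harnack}.

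The function $m(t)=\mean{V(t,\cdot)}$ is concave and nonnegative for $|t|<\ell/2$, and $m'(s)=-\wind_s\varphi$. It follows that $|m'(s)|\le4m(s)/\ell$ and $\int_{-\ell/4}^{\ell/4}m\ge\ell m(s)/4$, which proves~\eqref{eq:wind}.
\end{proof}

The second tool is the operator $\Lambda$ that sends a smooth function $\psi$ on the unit circle to the outer normal derivative of its harmonic extension to the disk. It multiplies the Fourier coefficient $\widehat\psi_m$ by $|m|$, and therefore
\begin{equation}\label{eq:dtn}
\Lambda\psi(\theta)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}\bigl(\psi(\theta)-\psi(s)\bigr)K(\theta-s)\,ds,\qquad K(\theta)=\frac1{1-\cos\theta}.
\end{equation}

\section{The zeros forced by a corner}\label{sec:lower}

In this section $0<L\le1/2$, and $f$ has a $(k,L)$-corner. Put $\varphi=f/(b_kz^k)$ and $\ell=L-L^2$. For $|t|\le\ell/2$ we have $|\varphi|\le\sum_j\eu^{-L^2|j|/2}\le5/L^2$, so Lemma~\ref{lem:harnack} applies to
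\[
V=\log\frac{5}{L^2|\varphi|}.
\]
The set $E=\{\theta:|\varphi(\eu^{\iu\theta})|\ge L^2\}$ is not empty, because $\mean\varphi=1$. As $1/\ell\le1/L+2$, inequality~\eqref{eq:harnack} gives
\begin{equation}\label{eq:local}
\int_{-\ell/4}^{\ell/4}\int_{\theta_0-\rho}^{\theta_0+\rho}V\,d\theta\,dt\le CL^2\log(1/L)\,\eu^{\pi\rho/L}
\qquad(\theta_0\in E,\ 0<\rho\le2\pi).
\end{equation}
Note also that $\ell/4\ge L/8$.

\subsection{A bound that does not depend on the index}

Taking $\rho=\pi$ in~\eqref{eq:local} already bounds the winding number of $\varphi$. We can do better, because a corner prevents $\varphi$ from concentrating on an arc shorter than about $2\sqrt L$. To see this we use the periodization device behind the classical interpolation formulas for functions of exponential type~\cite[Chapter~11]{boas}.

\begin{theorem}\label{thm:defect}
Let $0<L\le1/2$, and let $f$ be a Laurent series with a $(k,L)$-corner. If $|s|\le L/8$ and $f$ has no zeros on $|z|=\eu^s$, then
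\[
|\wind_sf-k|\le C\log(1/L)\exp\Bigl(\frac{\pi^2}L-\frac\pi{\sqrt L}\Bigr).
\]
\end{theorem}

\begin{proof}
If $L$ is bounded away from zero, then~\eqref{eq:wind} and~\eqref{eq:local} with $\rho=\pi$ suffice. So let $L$ be small, and put $m=\lceil\pi/(\sqrt L-L)\rceil$ and $W=\pi/m$. Then $W\le\sqrt L-L$ and $W=\sqrt L-O(L)$.

We claim that no closed arc of length $2W$ contains $E$. Otherwise, after a rotation, $E\subseteq[-W,W]$ modulo $2\pi$. Let $h$ be the $2W$-periodic function equal to $\cos\theta$ on $[-W,W]$. Its Fourier series is
\[
h(\theta)=\sum_{n\in\Z}a_n\eu^{\iu mn\theta},\qquad a_n=\frac{(-1)^n\sin W}{W(1-m^2n^2)}.
\]
Evaluating at $\theta=W$ gives $a_0-\sum_{n\ne0}|a_n|=\cos W$. The coefficients of $\varphi$ have modulus at most $1$, and the constant one is $1$. Hence, on the unit circle,
\[
\cos W\le|\mean{\varphi h}|\le|\mean{\varphi\cos\theta}|+|\mean{\varphi\,(h-\cos\theta)}|\le\eu^{-L/2}+2L^2.
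\]
The right-hand side is $1-L/2+O(L^2)$, whereas $\cos W\ge1-L/2+L^{3/2}-L^2/2$. This contradiction proves the claim.

By the claim, the open arcs of half-length $\pi-W$ centred at the points of $E$ cover the circle. A minimal finite subcover covers each point at most twice, so it has at most four arcs. We apply~\eqref{eq:local} to each of them, with $\rho=\pi-W$, and then use~\eqref{eq:wind}.
\end{proof}

In particular, two corners of indices $k<k'$ determine the number of zeros between their central circles: it is $k'-k$, up to an error that depends only on the two gaps.

\subsection{A bound for power series}

Theorem~\ref{thm:defect} forces zeros only when $k$ is exponentially large in $1/L$. For smaller $k$, estimate~\eqref{eq:local} is useful on a proper arc only. The next result converts this local information into zeros, through a weighted formula of Jensen--Carleman type. We set
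\[
\nu(\rho)=\frac{\rho-\sin\rho}{\pi}.
\]

\begin{theorem}\label{thm:forced}
For all $k\ge0$, $0<L\le1/2$ and $L\le\rho\le\pi$,
\begin{equation}\label{eq:forced}
Z(k,L)\ge k\,\nu(\rho)-C\,\frac\rho L\log(1/L)\,\eu^{\pi\rho/L}.
\end{equation}
In particular,
\begin{equation}\label{eq:cubic}
Z(k,L)\ge kL^3/20-C\log(1/L).
\end{equation}
\end{theorem}

\begin{proof}
Let $f$ be a power series with a $(k,L)$-corner and $Z(k,L)$ zeros in $|z|<\eu^{L/2}$. We may assume that $0\in E$ and, by continuity, that $\rho<\pi$. Let $\eta\ge0$ be a smooth function with integral $1$ and support in $[-L/8,L/8]$, such that $|\eta^{(j)}|\le CL^{-1-j}$ for $j\le2$. On the circle define
\[
\chi=\eta*\bigl(\mathbf 1_{[-\rho,\rho]}-(\delta_\rho+\delta_{-\rho})\sin\rho\bigr),
\]
where $\delta_{\pm\rho}$ are unit point masses, and let $U$ be the harmonic extension of $\chi$ to the disk. Then $U\le1$ and $U(0)=\nu(\rho)$.

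The support of $\chi$ lies in the arc $J=\{|\theta|\le\rho+L/8\}$, and $|\chi^{(j)}|\le C\rho L^{-1-j}$ for $j\le2$. Splitting the integral~\eqref{eq:dtn} at distance $L$ from $\theta$ gives $|\Lambda\chi|\le C\rho L^{-2}$.

The key property is that $\Lambda\chi\ge0$ outside $J$. For $\rho<x<2\pi-\rho$, put $s_\pm=\sin((x\pm\rho)/2)$. Then $K(x\pm\rho)=1/(2s_\pm^2)$ and $\int_{-\rho}^\rho K(x-s)\,ds=\sin\rho/(s_+s_-)$, so that
\[
\bigl(K(x-\rho)+K(x+\rho)\bigr)\sin\rho-\int_{-\rho}^{\rho}K(x-s)\,ds=\frac{\sin\rho}2\Bigl(\frac1{s_-}-\frac1{s_+}\Bigr)^2\ge0.
\]
By~\eqref{eq:dtn}, outside $J$ the function $2\pi\Lambda\chi$ is the convolution of this expression with $\eta$.

The function $V$ equals $k\log|z|-\log|f|$ up to a constant, so it is defined in the whole disk. If $|t|\le L/8$ and $f$ has no zeros on $|z|=\eu^t$, then Green's identity gives
\[
kU(0)-\sum_{f(\zeta)=0,\ |\zeta|<\eu^t}U(\zeta\eu^{-t})=\mean{\chi\,\partial_tV-V\Lambda\chi}.
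\]
The left-hand side is at least $k\nu(\rho)-Z(k,L)$. We multiply by $\eta(t)$ and integrate by parts in $t$, which is allowed because $\partial_tV$ is locally integrable. This yields
\[
k\nu(\rho)-Z(k,L)\le-\int\mean{\bigl(\eta'(t)\chi+\eta(t)\Lambda\chi\bigr)V}dt
\le\frac{C\rho}{L^3}\int_{-L/8}^{L/8}\int_JV\,d\theta\,dt.
\]
In the last step we used $V\ge0$ and the sign of $\Lambda\chi$ to discard the complement of $J$. Now~\eqref{eq:local} gives~\eqref{eq:forced}. Since $\nu(L)\ge L^3/20$, the choice $\rho=L$ gives~\eqref{eq:cubic}.
\end{proof}

\section{Power series with few zeros}\label{sec:upper}

\subsection{The largest defect}

We first show that the length $2\sqrt L$ in the proof of Theorem~\ref{thm:defect} is the correct one.

\begin{lemma}\label{lem:window}
For all small $L$ there is a Laurent polynomial $T=\sum_{|j|\le L^{-2}}b_jz^j$, with $b_0=1$ and a $(0,L+L^2)$-corner, such that on $\ann_L$
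\[
|T|\le C/L\ \text{ everywhere},\qquad |T|\le L^3\ \text{ for }\ W\le|\theta|\le\pi,
\]
where $W=\sqrt L+O(L\log(1/L))$.
\end{lemma}

\begin{proof}
Put $L'=L+L^2$, $d_i=2^{-i}\sqrt L$ and $p_i=20L/d_i$. Let $I=O(\log(1/L))$ be the last index with $p_I\le1/2$, so that $d_I<80L$. Let $X=\sum_{i=1}^Id_i\xi_i$, where the $\xi_i\in\{0,1\}$ are independent random variables with means $p_i$. Then $0\le X\le\sqrt L$ and $\E X=20IL$. The variable $Y=\sqrt{L'}+\E X-X$ has mean $\sqrt{L'}$ and takes values in $[0,W_0]$, where $W_0=\sqrt{L'}+20IL$. Define
\[
b_j=\eu^{-80L^2j^2}\,\E\cos(jY).
\]
We check that $|b_j|\le\eu^{-L'j/2}$ for $j\ge1$, in three cases.
\begin{enumerate}
\item If $j\le1/\sqrt L$, then $0\le jY\le\pi/2$. By concavity, $0\le\E\cos(jY)\le\cos(j\sqrt{L'})\le\eu^{-L'j^2/2}$.
\item If $1/\sqrt L<j\le1/d_I$, then $1/2<jd_i\le1$ for some $i$. For this $i$ we have $p_i\ge20Lj$, and by independence
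\[
|\E\,\eu^{\iu jY}|^2\le1-2p_i(1-p_i)(1-\cos jd_i)\le1-p_i/10\le\eu^{-2Lj}.
\]
\item If $j>1/d_I$, then $\eu^{-80L^2j^2}\le\eu^{-Lj}$.
\end{enumerate}
The full series $\sum_jb_jz^j$ is the average of the functions $\vartheta_{80L^2}(z\eu^{\pm\iu Y})$. By~\eqref{eq:theta}, on $\ann_L$ it is $O(1/L)$, and it is $O(L^4)$ for $|\theta|\ge W:=W_0+L\log(1/L)$. Discarding the terms with $|j|>L^{-2}$ changes it by $O(L^4)$.
\end{proof}

\begin{theorem}\label{thm:sharpdefect}
The number $D(L)=\sup_k(k-Z(k,L))$ is finite for every $L>0$, and
\[
\log D(L)=\frac{\pi^2}L-\frac\pi{\sqrt L}+O\Bigl(\log\frac1L\Bigr)\qquad\text{as }L\to0.
\]
\end{theorem}

\begin{proof}
Finiteness and the upper bound follow from Theorem~\ref{thm:defect} and monotonicity in $L$. For the lower bound, take $T$ and $W$ from Lemma~\ref{lem:window}, put $L'=L+L^2$, and define
\[
\Omega(w)=\sum_{m\text{ odd}}\Bigl[\tan\Bigl(\frac\pi4+\frac{\pi(w+\iu\pi m)}{2L'}\Bigr)-\iu\sgn m\Bigr],\qquad|\Re w|<L'/2.
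\]
Every term has positive real part. Since $\tan(x+\iu y)=\iu\sgn y+O(\eu^{-2|y|})$ for $|y|\ge1$, the series converges, and $|\Omega|\le C\eu^{-\pi(\pi-W)/L}$ for $|\theta|\le W$. Shifting the index shows that $\Omega(w+2\pi\iu)=\Omega(w)+2\iu$.

Let $N=\lfloor L^4\eu^{\pi(\pi-W)/L}\rfloor$ and $\Phi(\eu^w)=\eu^{-\pi N\Omega(w)}$. Then $\Phi$ is single-valued, has no zeros, and has winding number $-N$. Moreover $|\Phi|\le1$, and $|\Phi-1|\le CL^4$ for $|\theta|\le W$. Therefore $|T\Phi-T|\le CL^3$ on $\ann_L$.

Choose $s\in(L/2,L'/2)$ such that $T$ has no zeros on $|z|=\eu^s$. Then $\wind_s(T\Phi)\le L^{-2}-N$. Let $G_k$ be the sum of the terms with $|j|\le k$ in the Laurent series of $T\Phi$. For large $k$ it has the same winding number, and $|G_k-T|\le L^2/8$ on $\ann_L$. By Lemma~\ref{lem:stable}, the polynomial $z^kG_k$ has a $(k,L)$-corner. It has at most $k+L^{-2}-N$ zeros in $|z|<\eu^s$, so $D(L)\ge N-L^{-2}$.
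\end{proof}

\subsection{Gaps of order $1/\log k$}

The previous construction gives no control on $k$. To obtain it, we graft a corner onto a function $S$ without zeros, and count the new zeros by Jensen's formula.

\begin{lemma}\label{lem:graft}
Let $0<L\le1$, $t_0\le-L$ and $t_1\ge L$. Let $T$ have a $(0,2L)$-corner and constant coefficient $1$, let $G$ be analytic for $t_0\le t\le t_1$, and let $S$ be entire without zeros. Put $h=z^kG/S$, and let $H>0$ be a bound for $|h|$ on $|z|=\eu^{t_0}$. If
\[
|G-T|\le L/16\quad\text{and}\quad H\,|S/z^k|\le L^3/100\qquad\text{on }\ann_L,
\]
then
\[
Z(k,L)\le2+\frac1{t_1-L/2}\mean{\log\Bigl(1+\frac{|h(\eu^{t_1+\iu\theta})|}H\Bigr)}.
\]
\end{lemma}

\begin{proof}
Write $h=h_++h_-$, where $h_+$ collects the terms of positive degree. For $t\ge-L/2$, Cauchy's estimates give $|h_-|\le H/(1-\eu^{-L/2})\le3H/L$. Put $\Gamma=3H/L^2$ and $f=S\,(\Gamma+h_+)$. This is a power series, and on $\ann_L$
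\[
|f/z^k-G|=|S/z^k|\,|\Gamma-h_-|\le2\Gamma|S/z^k|\le L/16.
\]
By Lemma~\ref{lem:stable}, $f$ has a $(k,L)$-corner. If it has $n$ zeros in $|z|<\eu^{L/2}$, then Jensen's formula on $|z|=\eu^{t_1}$ gives
\[
(t_1-L/2)\,n\le\mean{\log|1+h_+/\Gamma|}\le\mean{\log(1+L+|h|/H)}.
\]
The last mean is at most $L+\mean{\log(1+|h|/H)}$.
\end{proof}

\begin{theorem}\label{thm:law}
For every $\tau>0$,
\[
\lim_{k\to\infty}\frac{Z(k,\tau/\log k)}{k}=\nu\bigl(\min\{\tau/\pi,\pi\}\bigr).
\]
In particular, the limit is $1$ if and only if $\tau\ge\pi^2$.
\end{theorem}

\begin{proof}
Put $L=\tau/\log k$. For fixed $\rho<\min\{\tau/\pi,\pi\}$ the last term in~\eqref{eq:forced} is $o(k)$, and this gives the lower bound. As $Z(k,L)\le k$, it remains to prove the upper bound for $\tau<\pi^2$. Fix $\rho\in(\tau/\pi,\pi)$, $\epsilon>0$ and $A\ge1$, and put $I=[-\rho,\rho]$. Constants may now depend on these data, and $k$ is large.

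\emph{The function $S$.} There is a smooth $\psi\ge0$ on the circle, vanishing exactly on $I$, such that $g=-\Lambda\psi$ satisfies
\begin{equation}\label{eq:g}
g<1\ \text{ on }I,\qquad\frac1{2\pi}\int_I(1-g)\,d\theta\le\nu(\rho)+\epsilon.
\end{equation}
Indeed, for the point mass $2\pi(1+\cos\rho)\delta_\pi$, formula~\eqref{eq:dtn} gives $g=(1+\cos\rho)/(1+\cos\theta)\le1$ on $I$, with $\int_Ig=2\sin\rho$. It is enough to reduce this mass slightly, to mollify it, and to add a small multiple of a smooth nonnegative function that vanishes exactly on $I$.

Take an analytic function in the disk whose real part is $-\psi$ on the circle, and let $P$ be its Taylor polynomial of degree $\lfloor1/L\rfloor$. As the $\widehat\psi_m$ decay faster than any power, $\Re P(\eu^{s+\iu\theta})=-\psi+sg+O(L^2)$ for $0\le s\le(A+1)L$. Put $S(z)=\exp(kP(\eu^Lz)-kL)$. With $s=t+L$, we get
\begin{equation}\label{eq:S}
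\log|S/z^k|=-k\bigl(\psi+s(1-g)+O(L^2)\bigr),\qquad-L\le t\le AL.
\end{equation}
We have $1-g\ge c$ on a neighbourhood of $I$, and $\psi\ge c$ outside it. Hence $|S/z^k|\le\eu^{-ckL}$ on $\ann_L$.

\emph{The function $G$.} For $z\ne0$ define
\[
\Xi(z)=2\sum_{m\in\Z}\widehat\psi_m\frac{\eu^{-L^2m^2}}{\cosh(Lm/2)}\,z^m.
\]
Its real part has Fourier coefficients $2\widehat\psi_m\eu^{-L^2m^2}\cosh(mt)/\cosh(Lm/2)$. For $|t|\le AL$ these are $2\widehat\psi_m(1+O(L^2m^2))$, so that
\begin{equation}\label{eq:Xi}
\Re\Xi=2\psi+O(L^2).
\end{equation}
For $t=\pm L/2$, the real part is the convolution of $2\psi$ with the positive kernel $\vartheta_{L^2}$. By the minimum principle, $\Re\Xi\ge0$ on $\ann_L$.

Next, Fourier inversion gives
\[
\Xi(\eu^w)=\frac2L\int_\R\psi(x)\,\omega\Bigl(\frac{w-\iu x}L\Bigr)dx,\qquad
\omega(u)=\frac1{2\pi}\int_\R\frac{\eu^{-\xi^2+\xi u}}{\cosh(\xi/2)}\,d\xi.
\]
Choose $y\in(0,\pi)$ and $\delta>0$ with $y(\rho-\delta)>\tau$. Moving the contour to $\Im\xi=\pm y$ shows that $|\omega(u)|\le C\eu^{-y|\Im u|}$ for $|\Re u|\le1/2$. Since $\psi=0$ on $I$ and $k=\eu^{\tau/L}$, it follows that $k|\Xi|\le\eu^{-c/L}$ on the part of $\ann_L$ where $|\theta|\le\delta$.

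Let $T=\vartheta_L$ and $G=T\eu^{-k\Xi}$. Then $|G-T|\le\eu^{-c/L}$ on $\ann_L$. For $|\theta|\le\delta$ this follows from the last estimate, and elsewhere from $|G|\le|T|$ and~\eqref{eq:theta}.

\emph{The count.} By~\eqref{eq:theta}, \eqref{eq:S} and~\eqref{eq:Xi}, the function $h=z^kG/S$ satisfies
\[
|h|\le H\exp\bigl(k(s(1-g)-\psi)\bigr),\qquad H=\eu^{CkL^2},
\]
for $-L\le t\le AL$. Hence Lemma~\ref{lem:graft} applies with $t_0=-L$ and $t_1=AL$. With $s=(A+1)L$, it gives
\[
Z(k,L)\le\frac CL+k\,\frac{A+1}{A-1/2}\mean{\max\{1-g-\psi/s,\,0\}}.
\]
By dominated convergence, the mean tends to $\frac1{2\pi}\int_I(1-g)$. We conclude by using~\eqref{eq:g} and letting $A\to\infty$, $\epsilon\to0$ and $\rho\to\tau/\pi$.
\end{proof}

\subsection{Gaps of order $k^{-a}$}

In this range a single arc of length $2\sqrt L$ is too expensive, and we spread the function over several shorter ones. Their centres are chosen so that the contributions add up in phase for the coefficient of index $k$ only.

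\begin{lemma}\label{lem:dioph}
For every $\epsilon>0$ there are distinct points $z_1,\dots,z_M$ on the unit circle and $c=c(\epsilon)>0$ such that $\bigl|\frac1M\sum_lz_l^j\bigr|\le1-c|j|^{-\epsilon}$ for all integers $j\ne0$.
\end{lemma}

\begin{proof}
Take $M>1+2/\epsilon$, let $z_1=1$, and choose the other points independently and uniformly at random. For $j\ge1$, the probability that $\max_l|z_l^j-1|\le j^{-\epsilon/2}$ is at most $j^{-(M-1)\epsilon/2}$, which is summable. Almost surely the points are distinct and $z_2$ is not a root of unity. By the Borel--Cantelli lemma, there is then almost surely a $c>0$ with $\max_l|z_l^j-1|\ge cj^{-\epsilon/2}$ for all $j\ge1$. Now use $|1+\zeta|\le2-|1-\zeta|^2/4$ for $|\zeta|=1$.
\end{proof}

We also need functions without zeros that imitate $z^k$ near these points. The cubic error below is the natural one: by the theorem of Burns and Krantz~\cite{bk}, the only analytic self-map of the disk of the form $z+O(|z-1|^4)$ is the identity. This explains the exponent $1/3$, although we do not use that theorem.

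\begin{lemma}\label{lem:contact}
Let $z_l=\eu^{\iu\theta_l}$, $1\le l\le M$, be distinct points of the unit circle. There is a polynomial $P$ such that $\Re P\le0$ on the unit circle, with equality exactly at the $z_l$, and $P(z_l\eu^w)=P(z_l)+w+O(w^3)$ for every $l$.
\end{lemma}

\begin{proof}
Let $q(\theta)=\prod_l(1-\cos(\theta-\theta_l))^2$, and consider $\psi=qp$, where $p$ is a strictly positive trigonometric polynomial. There is a polynomial $P$ with $P(\eu^{\iu\theta})=-\psi(\theta)+\iu\gamma(\theta)$ and $\gamma$ real. By the Cauchy--Riemann equations, $\gamma'=-\Lambda\psi$. As $\psi$ vanishes to order four at each $\theta_l$, it is enough to achieve $\gamma'(\theta_l)=1$ and $\gamma''(\theta_l)=0$ for all $l$. By~\eqref{eq:dtn} and an integration by parts,
\[
\gamma'(\theta_l)=\mean{\psi K(\cdot-\theta_l)},\qquad\gamma''(\theta_l)=-\mean{\psi K'(\cdot-\theta_l)}.
\]
As $p$ varies, these $2M$ numbers describe a convex cone in $\R^{2M}$. Suppose that it does not contain $(1,\dots,1,0,\dots,0)$. By separation, there is a nonzero vector $(x,y)\in\R^M\times\R^M$ with $\sum_lx_l\le0$ and with nonnegative scalar product against the whole cone. The continuous function
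\[
q(\theta)\sum_l\bigl(x_lK(\theta-\theta_l)-y_lK'(\theta-\theta_l)\bigr)
\]
is then nonnegative. Since $K'$ has a pole of order three and $K$ a positive pole of order two, the behaviour near $\theta_l$ forces first $y_l=0$ and then $x_l\ge0$. Hence $(x,y)=0$, a contradiction.
\end{proof}

In the next two proofs we fix $\epsilon>0$, the points of Lemma~\ref{lem:dioph}, and the polynomial $P$ of Lemma~\ref{lem:contact}. By Hermite interpolation we also fix a polynomial $Q$ with $Q(z_l\eu^w)=w^2/2+O(w^3)$ for all $l$. Constants may depend on $a$ and on these choices, and $k$ is large. For small $w$ we have
\begin{equation}\label{eq:ReP}
\Re P(z_l\eu^w)=t-\psi(\theta_l+\theta)+O(|t||w|^2),\qquad0\le\psi(\theta_l+\theta)\le C\theta^4.
\end{equation}
Corners will be recognized through the inequality
\begin{equation}\label{eq:min}
\min\{1-\beta,A\eu^{-x}\}\le\exp\Bigl(-\frac{\beta x}{2+2\log A}\Bigr)\qquad(0<\beta\le1\le A,\ x\ge0).
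\end{equation}
To check it, use the first term when $x\le2+2\log A$ and the second one otherwise.

\begin{theorem}\label{thm:zerofree}
Let $a>1/3$. For all large $k$ there is a polynomial $\Pi_k$, of degree bounded independently of $k$ and with coefficients $O(k)$, such that $\exp\Pi_k$ has a $(k,k^{-a})$-corner. In particular, $Z(k,k^{-a})=0$ for all large $k$.
\end{theorem}

\begin{proof}
Take $\epsilon<1/9$ with $1/3+2\epsilon<a$, and put $\sigma=k^{1/3+\epsilon}$. Let
\[
\Pi_k=kP+\sigma^2Q+R,\qquad\varphi=z^{-k}\exp\Pi_k=\sum_j\varphi_jz^j.
\]
Here $R$ is the polynomial of degree less than $M$ whose values $R(z_l)\in\iu[0,2\pi)$ make $\varphi(z_l)=1$ for all $l$. Its coefficients are bounded.

Let $|t|\le1/\sigma$ and $|\theta|\le\delta$, with $\delta>0$ small and fixed. Then $\varphi(z_l\eu^w)=\exp(\sigma^2w^2/2+E_l(w))$, where $|E_l|\le C(k|w|^3+|w|)$. By~\eqref{eq:ReP}, and because $k/\sigma=o(\sigma^2)$,
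\[
\Re E_l\le C(k/\sigma+\sigma^2|w|)|w|^2+C\le\sigma^2\theta^2/4+C.
\]
It follows that
\[
|\varphi(z_l\eu^w)-\eu^{\sigma^2w^2/2}|\le C(k|w|^3+|w|)\,\eu^{-\sigma^2\theta^2/4}.
\]
The integral of the right-hand side with respect to $\theta$ is $O(k^{-3\epsilon}/\sigma)$. On the rest of the annulus $|t|\le1/\sigma$ we have $|\varphi|\le\eu^{-ck}$, since $\Re P\le-c$ there and $\sigma^2=o(k)$.

We compute $\varphi_j$ by Cauchy's formula on the circle $t=(\sgn j)/\sigma$. Evaluating the Gaussian integrals, we find, uniformly in $j$,
\[
\frac{\sigma\sqrt{2\pi}}M\,\varphi_j=\eu^{-j^2/(2\sigma^2)}\,\frac1M\sum_lz_l^{-j}+O\bigl(k^{-3\epsilon}\eu^{-|j|/\sigma}\bigr).
\]
For $j\ne0$ the main term has modulus at most $1-ck^{-\epsilon}$. This follows from Lemma~\ref{lem:dioph} if $|j|\le\sigma$, and from the Gaussian factor otherwise. Therefore
\[
|\varphi_j/\varphi_0|\le\min\{1-ck^{-\epsilon},\,C\eu^{-|j|/\sigma}\}\qquad(j\ne0).
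\]
By~\eqref{eq:min}, $\exp\Pi_k$ has a $(k,ck^{-1/3-2\epsilon})$-corner, and hence a $(k,k^{-a})$-corner.
\end{proof}

\begin{theorem}\label{thm:power}
If $0<a<1/3$, then $Z(k,k^{-a})=k^{1-3a+o(1)}$ as $k\to\infty$.
\end{theorem}

\begin{proof}
The lower bound is~\eqref{eq:cubic}. For the upper bound take $\epsilon<a/2$, and put
\[
L=k^{-a},\qquad\sigma=k^{a-2\epsilon},\qquad X=k/\sigma^3=k^{1-3a+6\epsilon}.
\]
We shall apply Lemma~\ref{lem:graft} with $t_0=-1/\sigma$, $t_1=1/\sigma$ and $G=T$.

\emph{The function $T$.} For $|\Re x|\le1$, the function $u(x)=\eu^{-\cos x}$ satisfies $|u(x)|\le\exp(-\frac12\cosh\Im x)$. Let $\widehat u(\xi)=\frac1{2\pi}\int_\R\eu^{-\cosh y-\iu\xi y}\,dy$. Then $|\widehat u(\xi)|\le\widehat u(0)$, and a shift of the contour gives $|\widehat u(\xi)|\le C\eu^{-|\xi|}$. For $|t|\le1/\sigma$ define
\[
T(\eu^w)=\frac{\sigma}{M\widehat u(0)}\sum_{l=1}^M\sum_{m\in\Z}u\bigl(\sigma(w-\iu\theta_l+2\pi\iu m)\bigr).
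\]
Its coefficients are $T_j=\frac{\widehat u(j/\sigma)}{\widehat u(0)}\frac1M\sum_lz_l^{-j}$. Hence $T_0=1$, and by Lemma~\ref{lem:dioph} we have $|T_j|\le\min\{1-c\sigma^{-\epsilon},C\eu^{-|j|/\sigma}\}$ for $j\ne0$. Since $L=o(\sigma^{-1-\epsilon})$, inequality~\eqref{eq:min} shows that $T$ has a $(0,2L)$-corner.

Let $J$ be the union of the arcs $|\theta-\theta_l|\le2(\log k)/\sigma$. Then $|T|\le C\sigma$ everywhere, and $|T|\le C\sigma\eu^{-k^2/4}$ for $\theta\notin J$.

\emph{The function $S$.} Put $\beta=\sigma^{-2}\log^4k$, $\zeta=\eu^{1/\sigma}z$ and $s=t+1/\sigma\in[0,2/\sigma]$. For a constant $B$ to be chosen, let
\[
S(z)=\exp\bigl(k(1-\beta)P(\zeta)+kBQ(\zeta)/\sigma-k/\sigma\bigr).
\]
Then $|S/z^k|=\eu^{-kv}$, where $v=s-(1-\beta)\Re P(\zeta)-B\Re Q(\zeta)/\sigma$. Write $\zeta=z_l\eu^{s+\iu y}$ near $z_l$, and fix $\delta>0$ so small that $y^2/4-s^2\le-\Re Q(\zeta)\le y^2+s^2$ for $|y|\le\delta$. The error term of~\eqref{eq:ReP} is $O(y^2/\sigma+\sigma^{-3})$, and for large $B$ its first part is absorbed by $By^2/(4\sigma)$. Thus
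\[
\beta s-C\sigma^{-3}\le v\le\beta s+C(\sigma^{-3}+y^2/\sigma+y^4)\qquad\text{for }|y|\le\delta.
\]
On the rest of the annulus $|t|\le1/\sigma$ we have $c\le v\le C$.

\emph{The count.} The function $h=z^kT/S$ has modulus $|T|\eu^{kv}$. Hence $|h|\le\eu^{-k}$ for $\theta\notin J$, while
\[
\log|h|\le X(\sigma s\log^4k+C\log^2k)\qquad\text{for }\theta\in J.
\]
As $s=0$ on the inner circle, we may take $H=\exp(CX\log^2k)$. On $\ann_L$ we have $s\ge1/(2\sigma)$, so $kv\ge\frac13X\log^4k$ and $H|S/z^k|\le\eu^{-X}\le L^3/100$. Lemma~\ref{lem:graft} now gives
\[
Z(k,L)\le2+2\sigma\bigl(C|J|X\log^4k+\eu^{-k}\bigr)\le CX\log^5k.
\]
Since $\epsilon$ is arbitrarily small, the proof is complete.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Values of entire functions}

The Newton polygon of a transcendental entire function has infinitely many vertices $k_j$. Let $\alpha_j<\alpha_{j+1}$ be the tropical roots that meet at $k_j$. The polygon alone can rule out a Picard exceptional value, even when $\alpha_{j+1}/\alpha_j\to1$.

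\begin{theorem}\label{thm:picard}
There is an absolute constant $C_0$ such that every transcendental entire function satisfying
\[
\log\frac{\alpha_{j+1}}{\alpha_j}\ge C_0\Bigl(\frac{\log k_j}{k_j}\Bigr)^{1/3}\qquad\text{for infinitely many }j
\]
takes every complex value infinitely often. The exponent is optimal: there is a transcendental entire function without zeros such that $\log(\alpha_{j+1}/\alpha_j)\ge k_j^{-1/3-o(1)}$ along a subsequence.
\end{theorem}

\begin{proof}
Subtracting a constant from $f$ does not change $\tropx f(x)$ for large $x$. By~\eqref{eq:cubic} with $L=C_0(k_j^{-1}\log k_j)^{1/3}$, each value is therefore taken at least $(C_0^3/20-C)\log k_j$ times, for infinitely many $j$. This proves the first statement.

For the second we add one corner at a time, starting from $f_0=1$. Suppose that $f_n$ is the exponential of a polynomial. Take $a\in(1/3,1)$ and a radius $r$ that is not a tropical root of $f_n$. Then $f_n(rz)=\sum_iA_iz^i$ has a unique coefficient $A_p$ of largest modulus, and $|A_i|\le C2^{-i}$. Here constants depend on $f_n$, $r$ and $a$. For large $k$, let $F=\exp(\Pi_k-\Pi_k(0))=\sum_jF_jz^j$, with $\Pi_k$ from Theorem~\ref{thm:zerofree}. Put $L=k^{-a}$, $m=\lceil2\log_2k\rceil$, and
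\[
f_{n+1}(z)=f_n(z)\,F\bigl((z/r)^m\bigr).
\]
On $|z|\le r/2$, the exponents of $f_{n+1}$ and $f_n$ differ by $O(k2^{-m})=O(1/k)$.

For $0\le i<m$, the coefficient of $z^{m(k+j)+i}$ in $f_{n+1}(rz)$ is
\[
\sum_{l\ge0}A_{i+ml}F_{k+j-l}=A_iF_{k+j}+O\bigl(k^{-2}\eu^{-L|j|/2}|F_k|\bigr).
\]
Let $k'=mk+p$. For $(j,i)\ne(0,p)$, the modulus of the ratio between this coefficient and that of $z^{k'}$ is at most
\[
\bigl(|A_i/A_p|+O(k^{-2})\bigr)\eu^{-L|j|/2}\le\eu^{-L(|j|+1)/8}.
\]
The two indices differ by at most $m(|j|+1)$, so $f_{n+1}$ has a $(k',L/(4m))$-corner at radius $r$. By Lemma~\ref{lem:stable}, every entire function close enough to $f_{n+1}$ on $|z|\le2r$ has a $(k',L/(8m))$-corner at radius $r$. For large $k$ we also have $L/(8m)\ge(k')^{-a-1/(n+1)}$.

We repeat this step with $a$ decreasing to $1/3$, and with each radius at least four times the previous one. If the integers $k$ grow fast enough, the exponents converge locally uniformly, and the limit stays within all the tolerances just found. It has no zeros, and it has all the required corners.
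\end{proof}

\subsection{Eigenvalues of $2\times2$ matrix functions}

Following~\cite{nnr}, we tropicalize a matrix Laurent series $F(z)=\sum_jB_jz^j$ by taking the norms of its coefficients. We use the spectral norm, and write $\kappa(B)=\|B\|\|B^{-1}\|$. Definition~\ref{def:corner} and Lemma~\ref{lem:stable} carry over with norms in place of moduli. The eigenvalues of $F$ are the zeros of $\det F$.

The exact count in~\cite{nnr} requires $\eu^L\ge(1+2\kappa(B_k))^2$. In view of Theorem~\ref{thm:defect}, one might expect a bounded error for every $L>0$. For $2\times2$ matrices the error stays bounded down to the square root of that threshold, and no further.

\begin{theorem}\label{thm:matrix}
Let $\kappa\ge1$ and $L>0$.
\begin{enumerate}
\item Suppose that $\eu^L>1+2\kappa$, so that $\mu=1/\kappa-2/(\eu^L-1)>0$. If $F$ is a $2\times2$ Laurent series with a $(k,L)$-corner and $\kappa(B_k)\le\kappa$, then $\det F\not\equiv0$ and
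\[
|\wind_s\det F-2k|\le C\log(2/\mu)
\]
whenever $|s|\le1/4$ and no eigenvalue lies on $|z|=\eu^s$.
\item Suppose that $\eu^L<1+2\kappa$. For every large $k$ there is a $2\times2$ matrix polynomial with a $(k,L)$-corner and $\kappa(B_k)=\kappa$ whose determinant is a nonzero constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) We may assume that $k=0$ and $\|B_0\|=1$, so that $|\det B_0|\ge1/\kappa$. On $2\times2$ matrices the adjugate is linear and preserves the norm, and $\det F=\frac12\tr(F\adj F)$. Hence the constant coefficient of $\det F$ has modulus
\[
\Bigl|\det B_0+\frac12\sum_{j\ne0}\tr(B_j\adj B_{-j})\Bigr|\ge\frac1\kappa-\sum_{j\ne0}\eu^{-L|j|}=\mu.
\]
So $|\det F|\ge\mu$ at some point of the unit circle. As $L>\log3>1$, the function $\det F$ is bounded by an absolute constant for $|t|\le1/2$. Now apply Lemma~\ref{lem:harnack} with $\ell=1$ and $\rho=\pi$.

(2) Put $q=(1+2\kappa)^{-1/2}$ and $\lambda=\frac{1+q^2}{2(1-q^2)}=\frac12(1+1/\kappa)$. By partial fractions, for $q<|z|<1/q$,
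\[
\phi(z):=\lambda\,\frac{(z-q)(1+qz)}{(1-qz)(z+q)}=1-\lambda+\sum_{j\ge1}\bigl(q^jz^j+(-q)^jz^{-j}\bigr).
\]
Moreover $\phi(z)\phi(-z)=\lambda^2$, and therefore
\[
F_0(z):=\begin{pmatrix}\lambda&\phi(z)\\ \phi(-z)&\lambda\end{pmatrix}
=\begin{pmatrix}1\\ \phi(-z)/\lambda\end{pmatrix}\begin{pmatrix}\lambda&\phi(z)\end{pmatrix}.
\]
The constant coefficient $B$ of $F_0$ is real symmetric, with eigenvalues $1$ and $2\lambda-1=1/\kappa$. The coefficient of $z^j$ has norm $q^{|j|}$. Thus $F_0$ has a $(0,\log(1+2\kappa))$-corner, although it is singular.

Fix $L'$ with $L<L'<\log(1+2\kappa)$. Replace the two factors of $F_0$ by long partial sums of their Laurent series. Then multiply by a constant matrix close to the identity, so as to restore the constant coefficient $B$. By Lemma~\ref{lem:stable}, we obtain a Laurent polynomial $F_1$ of rank one with a $(0,L')$-corner.

Choose $d$ such that $z^dF_1$ is a polynomial. By the Smith form, $z^dF_1=U_1\operatorname{diag}(p,0)U_2$, where $p$ is a scalar polynomial and $U_1,U_2$ are matrix polynomials with constant nonzero determinants. For $k>\max\{d,\deg U_1+\deg U_2\}$ and $\epsilon>0$, put
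\[
F=U_1\begin{pmatrix}z^{k-d}p&\epsilon\\ \epsilon&0\end{pmatrix}U_2
=z^kF_1+\epsilon\,U_1\begin{pmatrix}0&1\\1&0\end{pmatrix}U_2.
\]
Then $B_k=B$ and $\det F=-\epsilon^2\det U_1\det U_2$. For small $\epsilon$, Lemma~\ref{lem:stable} shows that $F$ has a $(k,L)$-corner.
\end{proof}

\section{Conclusion}

A vertex $k$ of the Newton polygon of a scalar power series carries information well below the separation needed by Pellet's theorem. It begins to force zeros when the logarithmic gap between the adjacent tropical roots is $k^{-1/3+o(1)}$. It forces a positive fraction of the predicted number when the gap is of order $1/\log k$, and this fraction reaches $1$ at $\pi^2/\log k$. For a fixed gap the error is bounded, and we have determined its worst case up to a power of the gap. For $2\times2$ matrix functions, in contrast, there is an abrupt transition at the ratio $1+2\kappa$.

Our scalar results are asymptotic, and we have not estimated the absolute constants, as would be needed for a numerical certificate. We also leave open the exact size of the factor $k^{o(1)}$ at the first threshold, and the value that replaces $1+2\kappa$ for matrices of size three or more.

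\begin{thebibliography}{99}

\bibitem{ags} M.~Akian, S.~Gaubert and M.~Sharify, \emph{Log-majorization of the moduli of the eigenvalues of a matrix polynomial by tropical roots}, Linear Algebra Appl. 528 (2017); arXiv:1304.2967.

\bibitem{aknr} M.~Avenda\~no, R.~Kogan, M.~Nisse and J.~M.~Rojas, \emph{Metric estimates and membership complexity for Archimedean amoebae and tropical hypersurfaces}, J. Complexity 46 (2018); arXiv:1307.3681.

\bibitem{bini} D.~A.~Bini, \emph{Numerical computation of polynomial zeros by means of Aberth's method}, Numer. Algorithms 13 (1996), 179--200.

\bibitem{bns} D.~A.~Bini, V.~Noferini and M.~Sharify, \emph{Locating the eigenvalues of matrix polynomials}, SIAM J. Matrix Anal. Appl. 34 (2013), 1708--1727.

\bibitem{boas} R.~P.~Boas, \emph{Entire Functions}, Academic Press, 1954.

\bibitem{bk} D.~M.~Burns and S.~G.~Krantz, \emph{Rigidity of holomorphic mappings and a new Schwarz lemma at the boundary}, J. Amer. Math. Soc. 7 (1994), 661--676.

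\bibitem{gs} A.~Gray and S.~M.~Shah, \emph{Asymptotic values of a holomorphic function with respect to its maximum term}, Pacific J. Math. 18 (1966), no.~1.

\bibitem{had} J.~Hadamard, \emph{\'Etude sur les propri\'et\'es des fonctions enti\`eres et en particulier d'une fonction consid\'er\'ee par Riemann}, J. Math. Pures Appl. (4) 9 (1893), 171--215.

\bibitem{hay} W.~K.~Hayman, \emph{The local growth of power series: a survey of the Wiman--Valiron method}, Canad. Math. Bull. 17 (1974), 317--358.

\bibitem{imy} H.~Itoh, K.~Matsushima and T.~Yamada, \emph{Generalized Pellet's theorem for analytic matrix-valued functions}, arXiv:2610.18941 (2026).

\bibitem{mel} A.~Melman, \emph{Generalization and variations of Pellet's theorem for matrix polynomials}, Linear Algebra Appl. 439 (2013); arXiv:1210.0172.

\bibitem{nnr} G.~M.~Negri Porzio, V.~Noferini and L.~Robol, \emph{Tropical Laurent series, their tropical roots, and localization results for the eigenvalues of nonlinear matrix functions}, arXiv:2107.07982 (2021).

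\bibitem{nst} V.~Noferini, M.~Sharify and F.~Tisseur, \emph{Tropical roots as approximations to eigenvalues of matrix polynomials}, SIAM J. Matrix Anal. Appl. 36 (2015), 138--157.

\bibitem{ost} A.~Ostrowski, \emph{Recherches sur la m\'ethode de Graeffe et les z\'eros des polynomes et des s\'eries de Laurent}, Acta Math. 72 (1940), 99--257.

\bibitem{ran} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\end{thebibliography}

\end{document}
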